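# Regularity without a Slater point and error estimates for elliptic optimal control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed linear-quadratic control of an elliptic Dirichlet problem $Ay=u$ under the constraints $a\le y\le b$. Casas, Mateos and Vexler proved that the optimal control lies in $H^1_0\cap L^\infty$ in dimensions 2 and 3, provided that $Aa$ and $Ab$ are bounded and the bounds are strictly separated from each other and from the boundary datum. We prove that one-sided $L^p$ bounds on $Aa$ and $Ab$ yield an $L^p$ bound on the control for every $2\le p\le\infty$, with no constraint qualification. The result allows measurable coefficients, any bounded open set and any dimension; for $n>3$ it needs a condition on the target. We obtain $H^1_0$ regularity under a weighted integrability condition on $1/(b-a)$, and show that the exponent in this condition cannot be lowered. Two error estimates follow for linear finite elements and the Laplacian on convex domains in dimensions 2 and 3. For strictly separated bounds with $\Delta a,\Delta b\in L^p$, $2<p<\infty$, the order is $h^{(p-2)/(p-1)}$, and this exponent is optimal for $n=3$, $p\ge3$. For the constraint $0\le y\le b$ with constant $b$, which has no Slater point, the order is $h|\log h|^{1/2}$ if the boundary is smooth and the target is in $L^r$, $r>n$.

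## 1. Introduction

We consider the problem

$$
(\mathrm P)\qquad \min_{u\in U_{\rm ad}}J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2,\qquad U_{\rm ad}=\{u\in L^2(\Omega):a\le y_u\le b\},
$$

where $y_u\in H^1_0(\Omega)$ solves $Ay_u=u$ for a second order elliptic operator $A$. The classical theory [6] starts from a Slater point and produces a multiplier $\bar\mu$ that is a measure. Casas, Mateos and Vexler [7, Thm. 3.1] showed that in fact $\bar u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $\bar\mu\in H^{-1}(\Omega)$. They assume that $\Omega$ is a Lipschitz domain in dimension 2 or 3, that $Aa,Ab\in L^\infty(\Omega)$, and that

$$
a,b\in C(\bar\Omega),\qquad a<b\ \text{ in }\bar\Omega,\qquad a<0<b\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}
$$

Condition (1.1) supplies the Slater point. It rules out bounds that touch, and also the sign constraint $y\ge0$.

Our main result, Theorem 3.1, dispenses with (1.1). Suppose that $a\le b$ in $\Omega$, $a\le0\le b$ on $\Gamma$, $Aa\le f$ and $Ab\ge g$, and let $\bar z=\nu^{-1}(A^*)^{-1}(y_d-\bar y)$. We prove that

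$$
\|(\bar u-\bar z)^+\|_{L^p}\le\|(f-\bar z)^+\|_{L^p},\qquad\|(\bar u-\bar z)^-\|_{L^p}\le\|(g-\bar z)^-\|_{L^p}\qquad(2\le p\le\infty)
$$

on every bounded open subset of $\mathbb R^n$. These are fourth order counterparts, in norm, of the Lewy–Stampacchia inequalities [14]. They do not involve the gap $b-a$, and they hold even if no finite measure is a multiplier. For bounded data, the $H^1_0$ regularity survives under a weighted integrability condition on $1/(b-a)$. For constant bounds $a\le0\le b$, the multiplier is always a finite measure in $H^{-1}(\Omega)$.

For $A=-\Delta$, (P) is a biharmonic obstacle problem. Interior $H^3$ and $W^{2,\infty}$ regularity for one smooth obstacle is due to Frehse [12, 13]; see also Caffarelli and Friedman [4]. Caffarelli, Friedman and Torelli [5] proved $C^{1,1}$ regularity for two obstacles when $n=2,3$, and showed that $C^2$ regularity can fail. This is the closest precedent for our case $p=\infty$. Christof and Vexler [8] obtained improved multiplier regularity for parabolic problems under a compatibility condition between the bound and the operator, and part (iii) of Theorem 3.1 is of that type. We know of no earlier $L^p$ estimate of the above form.

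Our proof uses the Lavrentiev regularization [16], which was combined with a maximum principle in [21]. We rewrite it by means of the Yosida approximation of $A$, and then apply a Kato-type inequality and Moser's logarithmic estimate.

For linear finite elements, the first error estimates had order almost $h^{2-n/2}$ [9, 15]. The three-dimensional order was raised to $h^{3/4}$ in [17] and to $h|\log h|$ in [7], the latter for bounds that are locally in $W^{2,\infty}$. Brenner, Gedicke and Sung [2] obtained $h|\log h|^{1/2}$ plus a contribution of the corner singularities; see also [3] and the survey [1]. These works use a Slater point. For the same discretization, with $A=-\Delta$ and convex $\Omega$, we treat two cases that they do not cover. Theorem 5.4 gives the order $h^{(p-2)/(p-1)}$ under (1.1) when $\Delta a,\Delta b\in L^p(\Omega)$. Theorem 5.5 gives the order $h|\log h|^{1/2}$ for $0\le y\le b$, with constant $b$, smooth $\Gamma$ and $y_d\in L^r(\Omega)$, $r>n$.

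Section 2 contains the assumptions and the regularized problem, and Section 3 the regularity theorem. Section 4 gives a semilinear extension and a counterexample. The error estimates are proved in Section 5, and the optimality of the exponent $(p-2)/(p-1)$ in Section 6.

## 2. Assumptions and preliminary results

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $v^\pm=\max\{\pm v,0\}$. Differential inequalities are meant in the sense of distributions.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open, $\nu>0$ and $y_d\in L^2(\Omega)$. The operator is $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$, where $a_{ij},a_0\in L^\infty(\Omega)$, $a_0\ge0$, and $\sum a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$.

Let $a_A(y,v)=\langle Ay,v\rangle$. Let $S$ and $S^*$ be the inverses of $A$ and $A^*$ with homogeneous Dirichlet conditions. They preserve order, and by [20]

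$$
S,S^*:L^q(\Omega)\to L^r(\Omega)\ \text{ are bounded if }\ 2\le q\le r\le\infty,\quad \tfrac1q-\tfrac1r<\tfrac2n. \tag{2.1}
$$

We call $\beta\in H^1_{\rm loc}(\Omega)$ *nonnegative on $\Gamma$* if $(\beta+t)^-\in H^1_0(\Omega)$ for all $t>0$. This holds if $\beta\in C(\bar\Omega)$ has nonnegative boundary values, or if $\beta^-\in H^1_0(\Omega)$.

**Assumption 2.2.** The bounds $a,b\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$ satisfy $a\le b$, and $-a$ and $b$ are nonnegative on $\Gamma$. There are $f,g\in L^2(\Omega)$ with $Aa\le f$ and $Ab\ge g$.

For $0<\varepsilon\le1$ we set

$$
G_\varepsilon=(I+\varepsilon A)^{-1},\qquad A_\varepsilon=AG_\varepsilon=\varepsilon^{-1}(I-G_\varepsilon).
$$

The operators $G_\varepsilon$ and $G^*_\varepsilon$ are order preserving contractions of $L^2(\Omega)$ that converge strongly to $I$. Moreover, $A_\varepsilon S=G_\varepsilon$ and $A_\varepsilon=(S+\varepsilon I)^{-1}$.

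**Lemma 2.3.** *Let $\beta\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$ be nonnegative on $\Gamma$, and let $A\beta\ge\gamma$ with $\gamma\in L^2(\Omega)$. Then $A_\varepsilon\beta\ge G_\varepsilon\gamma$. The same holds for $A^*$.*

*Proof.* The claim is that $v=G_\varepsilon(\beta+\varepsilon\gamma)$ satisfies $v\le\beta$. For $t>0$, the function $\zeta=v-\beta-t$ satisfies $(I+\varepsilon A)\zeta\le0$ and $\zeta\le W:=v+(\beta+t)^-\in H^1_0(\Omega)$.

Exhaust $\Omega$ by increasing open sets $\Omega_j\Subset\Omega$. Define $W_j\in H^1_0(\Omega_j)$ by $(I+\varepsilon A)(W-W_j)=0$ in $\Omega_j$. By Céa's lemma, $W_j\to W$ in $H^1_0(\Omega)$. The function $\xi=\zeta-W+W_j\in H^1(\Omega_j)$ is a subsolution, and $\xi\le W_j$. Hence $\xi^+\in H^1_0(\Omega_j)$, and testing with it gives $\xi^+=0$. Letting $j\to\infty$ and then $t\to0$ proves the claim. □

In particular, $G_\varepsilon1\le1$ and $A^*_\varepsilon1\ge0$.

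Put $\tau=\sqrt\varepsilon$, $a_\varepsilon=a-\tau$ and $b_\varepsilon=b+\tau$. These bounds satisfy Assumption 2.2 with the same $f$ and $g$. The set

$$
U_\varepsilon=\{u\in L^2(\Omega):a_\varepsilon\le Su+\varepsilon u\le b_\varepsilon\}=\{A_\varepsilon v:a_\varepsilon\le v\le b_\varepsilon\}
$$

is nonempty, closed and convex. Given $z\in L^2(\Omega)$, let $u_\varepsilon$ be its $L^2$ projection onto $U_\varepsilon$, and define

$$
y_\varepsilon=Su_\varepsilon,\qquad v_\varepsilon=y_\varepsilon+\varepsilon u_\varepsilon,\qquad w_\varepsilon=u_\varepsilon-z,\qquad m_\varepsilon=A_\varepsilon^*w_\varepsilon.
$$

Then $u_\varepsilon=A_\varepsilon v_\varepsilon$ and $y_\varepsilon=G_\varepsilon v_\varepsilon$. The projection is characterized by

$$
(m_\varepsilon,v-v_\varepsilon)\ge0\qquad\text{whenever }a_\varepsilon\le v\le b_\varepsilon. \tag{2.2}
$$

Consequently,

$$
v_\varepsilon=a_\varepsilon\ \text{ a.e. on }\{m_\varepsilon>0\},\qquad v_\varepsilon=b_\varepsilon\ \text{ a.e. on }\{m_\varepsilon<0\}. \tag{2.3}
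$$

Replacing $(a,b,f,g,z)$ by $(-b,-a,-g,-f,-z)$ exchanges the two bounds. We refer to this as symmetry.

## 3. Regularity of the control, the adjoint state and the multiplier

For the solution $\bar u$ of (P) we write

$$
\bar y=S\bar u,\qquad\bar z=\nu^{-1}S^*(y_d-\bar y),\qquad\bar\varphi=-\nu\bar u.
$$

If $\bar\varphi\in H^1_0(\Omega)$, we define the multiplier by the adjoint equation:

$$
\bar\mu=A^*\bar\varphi-\bar y+y_d=-\nu A^*(\bar u-\bar z)\in H^{-1}(\Omega).
$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, problem (P) has a unique solution, with the following properties.*

*(i) For every $2\le p\le\infty$,*

$$
\|(\bar u-\bar z)^+\|_p\le\|(f-\bar z)^+\|_p,\qquad\|(\bar u-\bar z)^-\|_p\le\|(g-\bar z)^-\|_p, \tag{3.1}
$$

$$
\|\bar u\|_p\le C\big(\|f^+\|_p+\|g^-\|_p+\|S^*y_d\|_p\big), \tag{3.2}
$$

*where $C$ depends only on $\Omega$, $A$, $\nu$ and $p$.*

*(ii) Let $f^+,g^-,S^*y_d\in L^\infty(\Omega)$. Suppose that there are a number $\kappa\ge0$ and a function $0\le k\in H^1_0(\Omega)$ with*

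$$
(A+\kappa)a\le k,\qquad(A+\kappa)b\ge-k,\qquad\int_{\{k>0\}}\frac{k^2}{b-a}\,dx<\infty. \tag{3.3}
$$

*Then $\bar u,\bar\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$, $\bar\mu\in H^{-1}(\Omega)$, and*

$$
\langle\bar\mu,y-\bar y\rangle\le0\qquad\text{for all }y\in H^1_0(\Omega)\text{ with }a\le y\le b. \tag{3.4}
$$

*Moreover, $\bar\mu$ is a Radon measure on every open set where $1/(b-a)$ is locally integrable.*

*(iii) Let $Aa\le0\le Ab$, as is the case for constants $a\le0\le b$. Then $\bar u,\bar\varphi\in H^1_0(\Omega)$, (3.4) holds, $\bar\mu\in H^{-1}(\Omega)$ is a finite measure, and*

$$
|\bar\mu|(\Omega)\le\|\bar y-y_d\|_1,\qquad|\bar u|\le\nu^{-1}S^*|\bar y-y_d|. \tag{3.5}
$$

By (2.1), $S^*y_d\in L^p(\Omega)$ whenever $n\le3$ or $y_d\in L^p(\Omega)$. The proof of the theorem rests on two lemmas.

**Lemma 3.2.** *The set $U_{\rm ad}$ is nonempty. For $z\in L^2(\Omega)$, the functions $u_\varepsilon$ converge in $L^2(\Omega)$ to the projection $u$ of $z$ onto $U_{\rm ad}$. If $\sigma=t+S^*\rho$ with a constant $t\ge0$ and $0\le\rho\in L^2(\Omega)$, then*

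$$
\big(u-f,(u-z-\sigma)^+\big)\le0. \tag{3.6}
$$

*For $2\le p\le\infty$,*

$$
\|(u-z)^+\|_p\le\|(f-z)^+\|_p,\qquad\|(u-z)^-\|_p\le\|(g-z)^-\|_p. \tag{3.7}
$$

*If $f^+,g^-,z\in L^\infty(\Omega)$, then $\{u_\varepsilon\}$ is bounded in $L^\infty(\Omega)$.*

*Proof. Step 1: the regularized inequality.* Since $G_\varepsilon^*$ preserves order, every $\phi\in L^2(\Omega)$ satisfies

$$
A_\varepsilon^*(\phi^+)\le\mathbf 1_{\{\phi>0\}}A^*_\varepsilon\phi.
$$

Take $\phi=w_\varepsilon-\sigma$. As $A_\varepsilon^*\sigma\ge0$, we get $A_\varepsilon^*(\phi^+)\le m_\varepsilon^+$. Multiplying by $v_\varepsilon-a_\varepsilon\ge0$ and using (2.3), we find

$$
\big(A_\varepsilon(v_\varepsilon-a_\varepsilon),\phi^+\big)\le(v_\varepsilon-a_\varepsilon,m^+_\varepsilon)=0.
$$

Lemma 2.3 gives $A_\varepsilon a_\varepsilon\le G_\varepsilon f$. Therefore

$$
\big(u_\varepsilon-G_\varepsilon f,(w_\varepsilon-\sigma)^+\big)\le0. \tag{3.8}
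$$

*Step 2: from level sets to norms.* Let $w,F\in L^2(\Omega)$ with $F\ge0$, and suppose that $(w-F,(w-t)^+)\le0$ for all $t\ge0$. We claim that $\|w^+\|_p\le\|F\|_p$ for $2\le p\le\infty$. For $p=2$ take $t=0$, and for $p=\infty$ take $t=\|F\|_\infty$.

For $2<p<\infty$ and $F\in L^p(\Omega)$, put $\Psi_N(s)=\int_0^N(s-t)^+t^{p-3}\,dt$. Integration in $t$ gives $(w,\Psi_N(w))\le(F,\Psi_N(w))$. Since $\Psi_N$ is nondecreasing,

$$
F\Psi_N(w)\le\tfrac12w\Psi_N(w)+F\Psi_N(2F).
$$

As $N\to\infty$, $\Psi_N(s)$ increases to $c_p(s^+)^{p-1}$ with $c_p>0$. Monotone convergence shows first that $w^+\in L^p(\Omega)$, and then that $\|w^+\|_p^p\le(F,(w^+)^{p-1})$. Hölder's inequality proves the claim.

*Step 3: passage to the limit.* By (3.8) and Step 2, $\|w_\varepsilon^+\|_p\le\|(G_\varepsilon f-z)^+\|_p$. By symmetry, $\|w_\varepsilon^-\|_p\le\|(G_\varepsilon g-z)^-\|_p$. Thus $\{u_\varepsilon\}$ is bounded in $L^2(\Omega)$. Since $G_\varepsilon1\le1$, it is also bounded in $L^\infty(\Omega)$ if $f^+$, $g^-$ and $z$ are bounded.

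Every weak limit point belongs to $U_{\rm ad}$, so this set is nonempty. If $\tilde u\in U_{\rm ad}$, then $G_\varepsilon\tilde u=A_\varepsilon S\tilde u\in U_\varepsilon$, and hence $\limsup\|u_\varepsilon-z\|_2\le\|\tilde u-z\|_2$. It follows that $u_\varepsilon\to u$ strongly. Now (3.8) yields (3.6). Step 2 and symmetry yield (3.7). □

The next lemma controls the variation of $m_\varepsilon$. We set $\psi_\varepsilon=G^*_\varepsilon w_\varepsilon\in H^1_0(\Omega)$, so that

$$
A^*\psi_\varepsilon=m_\varepsilon,\qquad w_\varepsilon=\psi_\varepsilon+\varepsilon m_\varepsilon. \tag{3.9}
$$

**Lemma 3.3.** *Let $f^+,g^-,z\in L^\infty(\Omega)$. There is a constant $C$ such that, for all small $\varepsilon$ and all $0\le\eta\in H^1_0(\Omega)$,*

$$
\int_\Omega|m_\varepsilon|\eta\,dx\le CN_\varepsilon(\eta)\|\nabla\psi_\varepsilon\|_2,\qquad\text{where }\ N_\varepsilon(\eta)^2=\|\eta\|_{H^1}^2+\int_\Omega\frac{\eta^2}{b-a+4\tau}\,dx.
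$$

*Proof.* By Lemma 3.2, $\varepsilon\|u_\varepsilon\|_\infty\le\tau/3$ for small $\varepsilon$. Consider

$$
\alpha=y_\varepsilon-a+2\tau=(v_\varepsilon-a_\varepsilon)+\tau-\varepsilon u_\varepsilon,\qquad\beta=b-y_\varepsilon+2\tau=(b_\varepsilon-v_\varepsilon)+\tau+\varepsilon u_\varepsilon.
$$

Both functions are positive, and $A\alpha,A\beta\ge-C$. On $\{m_\varepsilon>0\}$, (2.3) gives $\alpha\le4\tau/3$ and $\beta\ge8\tau/3$, so $\beta\ge2\alpha$. Likewise, $\alpha\ge2\beta$ on $\{m_\varepsilon<0\}$.

Let $\rho_1=2\alpha+\beta$, $\rho_2=\alpha+2\beta$ and

$$
\theta=\operatorname{Proj}_{[-1,1]}\Big(\frac{\log\rho_2-\log\rho_1}{\log(5/4)}\Big).
$$

Then $\theta m_\varepsilon=|m_\varepsilon|$. Moreover, $\rho_i\ge b-a+4\tau$ and $A\rho_i\ge-C$. For $\eta\in C_c^\infty(\Omega)$, we test the last inequality with $\eta^2/\rho_i$. Ellipticity and Young's inequality give

$$
\int_\Omega\eta^2|\nabla\log\rho_i|^2\,dx\le CN_\varepsilon(\eta)^2.
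$$

Hence $\|\eta\theta\|_{H^1}\le CN_\varepsilon(\eta)$. By density, this bound holds for every $\eta\in H^1_0(\Omega)$, and $\eta\theta\in H^1_0(\Omega)$. Finally, $\int|m_\varepsilon|\eta\,dx=(m_\varepsilon,\eta\theta)=a_A(\eta\theta,\psi_\varepsilon)$ by (3.9). □

*Proof of Theorem 3.1.* The set $U_{\rm ad}$ is nonempty, closed and convex, so (P) has a unique solution. Since $J'(\bar u)=\nu(\bar u-\bar z)$, this solution is the projection of $\bar z$ onto $U_{\rm ad}$. From now on we take $z=\bar z$. Then $u_\varepsilon\to\bar u$ and $\psi_\varepsilon\to\bar u-\bar z$ in $L^2(\Omega)$.

(i) The inequalities (3.1) are (3.7). Let $u_0$ be the projection of $0$ onto $U_{\rm ad}$. Then $\|u_0\|_2\le\|f^+\|_2+\|g^-\|_2$, and $J(\bar u)\le J(u_0)$ gives (3.2) for $p=2$. For $q$ and $r$ as in (2.1), the inequalities (3.1) imply

$$
\|\bar u\|_r\le\|f^+\|_r+\|g^-\|_r+3\|\bar z\|_r\le\|f^+\|_r+\|g^-\|_r+C\|S^*y_d\|_r+C\|\bar u\|_q.
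$$

Finitely many applications of this estimate prove (3.2).

(ii) By (i), $\bar u$ and $\bar z$ are bounded. Let $\kappa\varepsilon\le1$, and put $k_\varepsilon=G_\varepsilon k\ge0$ and

$$
B=A_\varepsilon+\kappa G_\varepsilon=\varepsilon^{-1}\big(I-(1-\kappa\varepsilon)G_\varepsilon\big).
$$

Lemma 2.3, applied to $-a_\varepsilon$, gives $Ba_\varepsilon\le k_\varepsilon$. The second expression for $B$ shows that $B(v_\varepsilon-a_\varepsilon)\le0$ wherever $v_\varepsilon=a_\varepsilon$. Since $Bv_\varepsilon=u_\varepsilon+\kappa y_\varepsilon$, (2.3) and symmetry yield

$$
m_\varepsilon(u_\varepsilon+\kappa y_\varepsilon)\le|m_\varepsilon|k_\varepsilon\qquad\text{a.e. in }\Omega. \tag{3.10}
$$

Using (3.9), (3.10) and Lemma 3.3, we obtain

$$
\begin{aligned}
\Lambda\|\nabla\psi_\varepsilon\|_2^2\le(m_\varepsilon,w_\varepsilon)&=(m_\varepsilon,u_\varepsilon+\kappa y_\varepsilon)-a_A(\bar z+\kappa y_\varepsilon,\psi_\varepsilon)\\
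&\le C\big(N_\varepsilon(k_\varepsilon)+1\big)\|\nabla\psi_\varepsilon\|_2.
\end{aligned}
$$

The identity $\varepsilon a_A(k_\varepsilon,k_\varepsilon-k)+\|k_\varepsilon-k\|_2^2=0$ implies $\|k_\varepsilon\|_{H^1}\le C$ and $\|k_\varepsilon-k\|_2^2\le C\varepsilon$. Thus

$$
N_\varepsilon(k_\varepsilon)^2\le C+2\int_{\{k>0\}}\frac{k^2}{b-a}\,dx+C\frac\varepsilon\tau\le C.
$$

Therefore $\{\psi_\varepsilon\}$ is bounded in $H^1_0(\Omega)$. We conclude that $\bar u\in H^1_0(\Omega)$ and that $-\nu m_\varepsilon\rightharpoonup\bar\mu$ in $H^{-1}(\Omega)$.

For $y$ as in (3.4), inequality (2.2) gives

$$
0\le a_A(y,\psi_\varepsilon)-(w_\varepsilon,u_\varepsilon)\longrightarrow a_A(y-\bar y,\bar u-\bar z)=-\nu^{-1}\langle\bar\mu,y-\bar y\rangle.
$$

This proves (3.4). Finally, Lemma 3.3 shows that $\{m_\varepsilon\}$ is locally bounded in $L^1$ wherever $1/(b-a)$ is locally integrable, which gives the last assertion of (ii).

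(iii) Take $f=g=0$ and $r=\nu^{-1}(y_d-\bar y)$. The proof of (3.10) did not use boundedness, so it applies with $k=0$ and $\kappa=0$. Hence $m_\varepsilon u_\varepsilon\le0$. The function $\phi=\psi_\varepsilon+\bar z=u_\varepsilon-\varepsilon m_\varepsilon\in H^1_0(\Omega)$ therefore satisfies

$$
A^*\phi=m_\varepsilon+r,\qquad m_\varepsilon\phi\le-\varepsilon m_\varepsilon^2.
$$

Testing with $\phi$ bounds $\psi_\varepsilon$ in $H^1_0(\Omega)$, and we pass to the limit as in (ii). Testing with $\operatorname{Proj}_{[-1,1]}(j\phi)$ and letting $j\to\infty$ gives $\|m_\varepsilon\|_1\le\|r\|_1$. This proves the first estimate in (3.5).

Lastly, (3.6) with $\sigma=S^*r^-$ reads $(\bar u,(\bar u-S^*r^+)^+)\le0$. Hence $\bar u\le S^*r^+$. By symmetry, $\bar u\ge-S^*r^-$. □

**Remark 3.4.** Suppose that $a,b\in C(\bar\Omega)$, that $a<0<b$ on $\Gamma$, and that $f^+,g^-\in L^\infty(\Omega)$. For large $\kappa$ we have $f+\kappa a\le0\le g+\kappa b$ outside a compact subset of $\Omega$. So (3.3) holds with some $k\in C_c^\infty(\Omega)$ as soon as

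$$
1/(b-a)\in L^1(\Omega). \tag{3.11}
$$

In particular, Theorem 3.1 contains the regularity statement of [7, Thm. 3.1]. The constant 1 in (3.1) is optimal: equality holds if $a=b=Sf$ and $g=f$.

## 4. An extension and a counterexample

### 4.1. A semilinear equation

Let $n\le3$, let Assumptions 2.1 and 2.2 hold, and let $a,b\in L^\infty(\Omega)$. Consider the state equation $Ay+d(x,y)=u$. Here $d$ is a Carathéodory function of class $C^1$ in $y$, with $d(\cdot,0)=0$ and $0\le\partial_yd\le C_M$ for $|y|\le M$. We claim that every local solution $\bar u$ belongs to $L^p(\Omega)$ if $f^+,g^-\in L^p(\Omega)$, $2\le p\le\infty$.

The admissible states form the same convex set as in the linear case. Put $c=\partial_yd(\cdot,\bar y)$, $\tilde A=A+c$ and $\tilde z=\nu^{-1}(\tilde A^*)^{-1}(y_d-\bar y)$. Differentiating the cost along segments of states gives

$$
(\bar u-\tilde z,\tilde Ay-\tilde A\bar y)\ge0\qquad\text{for every admissible state }y.
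$$

Thus $\tilde A\bar y$ is the projection of the bounded function $z=\tilde z+c\bar y-d(\cdot,\bar y)$ onto the admissible set associated with $\tilde A$. Moreover, $\tilde A\bar y-z=\bar u-\tilde z$. The claim follows from (3.7), with $f+ca$ and $g+cb$ in place of $f$ and $g$.

### 4.2. The exponent in (3.11) cannot be lowered

The following example is in the spirit of the counterexample to $C^2$ regularity in [5]. Let $\Omega$ be the unit disc and $A=-\Delta$. In polar coordinates $(r,\vartheta)$, $|\vartheta|\le\pi$, set

$$
V=\tfrac\pi2-|\vartheta|,\qquad Y=\tfrac14V+\tfrac18\sin2|\vartheta|.
$$

The periodic function $Y$ is of class $C^{2,1}$ and satisfies $Y''+4Y=V$. It decreases on $[0,\pi]$ from $\pi/8$ to $-\pi/8$. In particular, $\Delta(r^2Y)=V$.

Choose $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Choose a smooth function $\beta\ge0$ on $\mathbb R^2$ whose zero set is $E=[0,\frac12]\times\{0\}$. Define

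$$
\bar y=\chi r^2Y,\qquad b=\tfrac\pi8\chi r^2+\beta,\qquad a(x)=-\tfrac\pi8\chi(x)r^2-\beta(-x).
$$

The bounds are smooth, $a<0<b$ on $\Gamma$, and $c|x|^2\le b-a\le C|x|^2$. The state $\bar y$ is admissible. It equals $b$ on $E$ and $a$ on $-E$.

Since $V''=-2\delta_0+2\delta_\pi$, there is $F\in L^\infty(\Omega)$ such that

$$
(\Delta\bar y,\Delta\zeta)=(F,\zeta)-2\int_0^{1/2}\big[(\chi\zeta)(t,0)-(\chi\zeta)(-t,0)\big]\frac{dt}t
$$

for every $\zeta\in H^2(\Omega)$ that vanishes near $0$.

Let $\zeta=y-\bar y$ for an admissible state $y$. Then $\zeta\le0$ on $E$, $\zeta\ge0$ on $-E$, and $|\zeta|\le C|x|^2$. By interpolation,

$$
\rho^{-2}\|\zeta\|_{L^2(B_\rho)}+\rho^{-1}\|\nabla\zeta\|_{L^2(B_\rho)}\to0\qquad\text{as }\rho\to0.
$$

We can therefore cut $\zeta$ off near $0$ with convergence in $H^2$, and we obtain $(\Delta\bar y,\Delta\zeta)\ge(F,\zeta)$. This is the optimality condition for the target $y_d=\bar y+\nu F$.

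Near $0$ the optimal control equals $-V(\vartheta)$. It is bounded, but it is not in $H^1$. The multiplier has infinite variation near $0$. Yet $1/(b-a)$ belongs to weak $L^1$, and hence to $L^q(\Omega)$ for all $q<1$.

## 5. Numerical approximation

**Assumption 5.1.** We have $n\in\{2,3\}$ and $A=-\Delta$. The domain $\Omega$ is convex, and it is a polytope or has a $C^\infty$ boundary. The triangulations $\mathcal T_h$ are quasi-uniform, with maximal diameter $h$. They cover polytopes $\Omega_h\subset\Omega$ whose boundary nodes lie on $\Gamma$. With $\delta(x)=\operatorname{dist}(x,\Gamma)$, we have $\delta\le Ch^2$ on $\Omega\setminus\Omega_h$, and $\Omega_h=\Omega$ if $\Omega$ is a polytope.

Let $Y_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. Let $I_h$ be the nodal interpolant, $R_h$ the Ritz projection and $\Delta_h$ the discrete Laplacian:

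$$
(\nabla R_hv,\nabla v_h)=(\nabla v,\nabla v_h),\qquad(-\Delta_hy_h,v_h)=(\nabla y_h,\nabla v_h)\qquad\forall v_h\in Y_h.
$$

Let $\mathcal Y_h$ be the set of $y_h\in Y_h$ with $a\le y_h\le b$ at the interior nodes. The discrete problem of [7] can be written as

$$
(\mathrm P_h)\qquad\min_{y_h\in\mathcal Y_h}\ \tfrac12\|y_h-y_d\|_2^2+\tfrac\nu2\|\Delta_hy_h\|_2^2.
$$

We denote its solution by $\bar y_h$ and put $\bar u_h=-\Delta_h\bar y_h$. Throughout, $h$ is sufficiently small.

We use freely the $H^2$ regularity of convex domains, inverse inequalities, and the standard $L^2$ and $H^1$ estimates for $I_h$ and $R_h$. They imply

$$
\|\Delta_hI_hv\|_2\le C\|v\|_{H^2},\qquad\|I_hv-R_hv\|_\infty\le Ch^{1/2}\|v\|_{H^2}\qquad\forall v\in H^2(\Omega)\cap H^1_0(\Omega). \tag{5.1}
$$

We also need two results of Schatz and Wahlbin. For $D_1\Subset D_2\Subset\Omega$ and $v\in H^1_0(\Omega)\cap W^{1,\infty}(D_2)$, the interior estimate of [19] gives

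$$
\|R_hv\|_{W^{1,\infty}(D_1)}\le C\big(\|v\|_{W^{1,\infty}(D_2)}+\|v\|_{H^1(\Omega)}\big). \tag{5.2}
$$

For smooth $\Gamma$ and $v\in H^1_0(\Omega)\cap C(\bar\Omega)$, the main theorem of [18] gives

$$
\|v-R_hv\|_{L^\infty(\Omega_h)}\le C|\log h|\,\|v-I_hv\|_{L^\infty(\Omega_h)}. \tag{5.3}
$$

In both cases treated below, $\bar\mu$ is a finite measure, $\bar u\in W_0^{1,1}(\Omega)$, and

$$
\nu(\nabla\bar u,\nabla v_h)+(\bar y-y_d,v_h)+\int_\Omega v_h\,d\bar\mu=0\qquad\forall v_h\in Y_h. \tag{5.4}
$$

The first lemma is a variant of Falk's argument [11]. It needs no discrete multiplier.

**Lemma 5.2.** *Let (5.4) hold, and let $l_h\in Y_h$ be such that $v_h=R_h\bar y+l_h\in\mathcal Y_h$. Then*

$$
\|\bar u-\bar u_h\|_2^2\le C\Big(\|\bar u-R_h\bar u\|_2^2+h^4+\|\Delta_hl_h\|_2^2+\Big[\int_\Omega(\bar y_h-v_h)\,d\bar\mu\Big]^+\Big).
$$

*Proof.* Put $q_h=-\Delta_hv_h$. Test (5.4) with $v_h-\bar y_h$ and subtract the variational inequality of $(\mathrm P_h)$. This gives

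$$
\nu(R_h\bar u-\bar u_h,q_h-\bar u_h)+(\bar y-\bar y_h,v_h-\bar y_h)\le\int_\Omega(\bar y_h-v_h)\,d\bar\mu.
$$

Apply $2(\alpha-\gamma,\beta-\gamma)\ge\|\alpha-\gamma\|_2^2-\|\alpha-\beta\|_2^2$ to both products to get

$$
\nu\|R_h\bar u-\bar u_h\|_2^2\le\nu\|R_h\bar u-q_h\|_2^2+\|\bar y-v_h\|_2^2+2\int_\Omega(\bar y_h-v_h)\,d\bar\mu.
$$

The function $q_h+\Delta_hl_h$ is the $L^2$ projection of $\bar u$ onto $Y_h$. Hence $\|R_h\bar u-q_h\|_2\le\|R_h\bar u-\bar u\|_2+\|\Delta_hl_h\|_2$. Finally, $\|\bar y-v_h\|_2\le Ch^2+C\|\Delta_hl_h\|_2$. □

### 5.1. Bounds with Laplacian in $L^p$

**Lemma 5.3.** *Let $2<p<\infty$, $y\in H^2(\Omega)\cap H^1_0(\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ and $D\Subset\Omega$. Then $\|y-R_hy\|_{L^p(D)}\le Ch^2$.*

*Proof.* Choose $D\Subset D_1\Subset D_2\Subset\Omega$ and $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $D_2$. The map $v\mapsto R_h(\eta v)$ is bounded from $W^{1,q}(\mathbb R^n)$ to $W^{1,q}(D_1)$, uniformly in $h$. This is clear for $q=2$, follows from (5.2) for $q=\infty$, and follows by interpolation [10] for $q=p$. Also, (5.2) gives $\|R_h((1-\eta)v)\|_{W^{1,\infty}(D_1)}\le C\|v\|_{H^1}$. Taking $v=y-I_hy$, we obtain $\|y-R_hy\|_{W^{1,p}(D_1)}\le Ch$.

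Now let $\phi\in C_c^\infty(D)$ and $\zeta=S\phi$, and let $\eta_1\in C_c^\infty(D_1)$ equal 1 near $\bar D$. Since $\zeta$ is harmonic outside $\bar D$, elliptic regularity gives

$$
\|\eta_1\zeta\|_{W^{2,p'}}+\|(1-\eta_1)\zeta\|_{H^2}\le C\|\phi\|_{p'}.
$$

In the identity $(y-R_hy,\phi)=(\nabla(y-R_hy),\nabla\zeta)$, subtract from $\zeta$ the Scott–Zhang interpolants of these two pieces. The result is bounded by $Ch^2\|\phi\|_{p'}$. □

**Theorem 5.4.** *Let Assumptions 2.1 and 5.1 and condition (1.1) hold, and let $\Delta a,\Delta b\in L^p(\Omega)$ with $2<p<\infty$. Then*

$$
\|\bar u-\bar u_h\|_2\le Ch^{s},\qquad s=\frac{p-2}{p-1}.
$$

*Proof.* Theorem 3.1(i) gives $\bar u\in L^p(\Omega)$. Thus $\bar y,a,b\in W^{2,p}_{\rm loc}(\Omega)$. By [7, Thm. 2.3 and Prop. 2.5], there is a finite measure $\bar\mu$ with $\nu\Delta(\bar u-\bar z)=\bar\mu$ and (5.4). Its positive and negative parts are supported in $\{\bar y=b\}$ and $\{\bar y=a\}$, respectively. In this proof, $\tau=h^{2s}$.

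*Step 1: local masses of the multiplier.* Let $T$ range over the closed elements that meet $\operatorname{supp}\bar\mu$. Put

$$
m_T=h^{2-n}|\bar\mu|(T),\qquad|m|_q=\Big(\sum_Th^nm_T^q\Big)^{1/q}.
$$

Clearly $|m|_1\le Ch^2$. The measure $\bar\mu$ has one sign on a ball $B_T$ of radius $2h$ centred in $T$. Testing its equation with a cutoff function on $B_T$ gives $m_T\le Ch^{-n}\int_{B_T}|\bar u-\bar z|\,dx$. Hence $|m|_p\le C$. Since $1/p'=s+(1-s)/p$, Hölder's inequality yields

$$
|m|_{p'}\le|m|_1^s|m|_p^{1-s}\le C\tau,\qquad|m|_2^2\le|m|_{p'}|m|_p\le C\tau. \tag{5.5}
$$

*Step 2: the Ritz error of the control.* Let $w=\bar u-\bar z$, $\phi\in C_c^\infty(\Omega)$ and $\zeta=S\phi$. Then $\nu(w-R_hw,\phi)=-\int(\zeta-R_h\zeta)\,d\bar\mu$. By scaling,

$$
\|\zeta-R_h\zeta\|_{L^\infty(T)}\le Ch^{-n/2}\big(h^2\|D^2\zeta\|_{L^2(T)}+\|\zeta-R_h\zeta\|_{L^2(T)}\big).
$$

Summation gives $|(w-R_hw,\phi)|\le C|m|_2\|\phi\|_2$. As $\bar z\in H^2(\Omega)$, we conclude that $\|\bar u-R_h\bar u\|_2^2\le C\tau$.

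*Step 3: an admissible discrete state.* For small $\gamma>0$, the sets $E_a=\{\bar y\le a+\gamma\}$ and $E_b=\{\bar y\ge b-\gamma\}$ are disjoint compact subsets of $\Omega$. Choose $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $E_a$ and $\eta=-1$ on $E_b$.

Let $e_h=I_h\bar y-R_h\bar y$. Define $r_h\in Y_h$ by the values $e_h-\operatorname{Proj}_{[-\tau,\tau]}(e_h)$ at the nodes in $E_a\cup E_b$, and by $0$ at the other nodes. Put $l_h=r_h+\tau I_h\eta$ and $v_h=R_h\bar y+l_h$. Then

$$
0\le v_h-\bar y\le2\tau\ \text{ at the nodes in }E_a,\qquad0\le\bar y-v_h\le2\tau\ \text{ at the nodes in }E_b.
$$

At the other nodes, $v_h-\bar y$ tends to $0$ uniformly, by (5.1). Hence $v_h\in\mathcal Y_h$.

At each node, $r_h^2\le\tau^{2-p}|e_h|^p$. The inverse inequality, Lemma 5.3 and the interpolation error estimate therefore give

$$
\|\Delta_hr_h\|_2^2\le Ch^{-4}\tau^{2-p}h^{2p}=C\tau.
$$

With (5.1), we get $\|\Delta_hl_h\|_2^2\le C\tau$.

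*Step 4: the multiplier term.* On $\operatorname{supp}\bar\mu$ we have $|v_h-I_h\bar y|\le2\tau$ and $I_ha\le\bar y_h\le I_hb$. Thus

$$
\int_\Omega(\bar y_h-v_h)\,d\bar\mu\le C\tau+\int_\Omega I_h(b-\bar y)\,d\bar\mu^++\int_\Omega I_h(\bar y-a)\,d\bar\mu^-.
$$

On $T\cap\operatorname{supp}\bar\mu^+$ the function $b-\bar y$ vanishes, so there

$$
I_h(b-\bar y)\le Ch^{2-n/p}\|D^2(b-\bar y)\|_{L^p(T)}.
$$

By Hölder's inequality and (5.5), the integral against $\bar\mu^+$ is at most $C|m|_{p'}\le C\tau$. The other integral is handled in the same way. Lemma 5.2 completes the proof. □

### 5.2. A sign constraint

**Theorem 5.5.** *Let Assumptions 2.1 and 5.1 hold with smooth $\Gamma$. Let $a=0$, let $b>0$ be constant, and let $y_d\in L^r(\Omega)$ with $r>n$. Then*

$$
\|\bar u-\bar u_h\|_2\le Ch|\log h|^{1/2}.
$$

Without a Slater point, we cannot restore feasibility by a constant shift of $R_h\bar y$. We show instead that its negative part is small near $\Gamma$.

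In the next three lemmas the hypotheses of the theorem are in force. Theorem 3.1(iii) gives (5.4) and $\bar u\in H^1_0(\Omega)$. Since $S|\bar y-y_d|\in W^{2,r}(\Omega)\subset C^1(\bar\Omega)$, it also gives

$$
|\bar u|\le C\delta. \tag{5.6}
$$

**Lemma 5.6.** *There is $\rho_0>0$ such that, for $x\in\Omega$ and $0<\rho\le\rho_0$,*

$$
\sup_{\Omega\cap B_\rho(x)}\bar y\le C\Big[\Big(1+\frac\rho{\delta(x)}\Big)\bar y(x)+\rho^2\|\bar u\|_{L^\infty(\Omega\cap B_{8\rho}(x))}\Big]. \tag{5.7}
$$

*Moreover, $\bar y\in W^{2,\infty}(\Omega)$.*

*Proof.* If $\delta(x)\ge2\rho$, then (5.7) follows from Harnack's inequality. Otherwise, let $x'\in\Gamma$ be a nearest point to $x$. Put $D=\Omega\cap B_{6\rho}(x')$ and $M=\|\bar u\|_{L^\infty(D)}$, and let $\zeta\in H^1_0(D)$ solve $-\Delta\zeta=\bar u$.

Given a point of $D$, let $t$ be the distance to the tangent hyperplane of $\Gamma$ at a nearest boundary point. Then $0\le t\le18\rho$ in $D$, and comparison with $Mt(18\rho-t)/2$ gives $|\zeta|\le9M\rho\,\delta$ at that point.

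The function $H=\bar y-\zeta$ is nonnegative and harmonic in $D$, and it vanishes on $\Gamma\cap B_{6\rho}(x')$. By the boundary Harnack principle for smooth domains, the values of $H/\delta$ in $\Omega\cap B_{3\rho}(x')$ are comparable to one another. This proves (5.7).

For the second assertion we follow the usual scheme for obstacle problems. Let $\mathcal C=\{x\in\Omega:\bar y(x)\in\{0,b\}\}$. Then $D^2\bar y=0$ a.e. on $\mathcal C$, and (3.4) shows that $\bar\mu=0$ in $\Omega\setminus\mathcal C$. For $x_0\in\mathcal C$ we have

$$
|\bar y(x)-\bar y(x_0)|\le C|x-x_0|^2.
$$

If $\bar y(x_0)=0$, this follows from (5.7). If $\bar y(x_0)=b$, it follows from Harnack's inequality for $b-\bar y$, since $\{\bar y=b\}$ is a compact subset of $\Omega$.

For $x\notin\mathcal C$, let $\rho=\min\{\rho_1,\operatorname{dist}(x,\mathcal C)\}$ with a small fixed $\rho_1$. On $\Omega\cap B_\rho(x)$ we then have $|\bar y-c|\le C\rho^2$ for some $c\in\{0,b\}$, and $c=0$ if the ball meets $\Gamma$. On the same set, $-\nu\Delta\bar u=y_d-\bar y\in L^r$. Since $\bar u$ is bounded and vanishes on $\Gamma$, local estimates give $\rho^{1/2}[\bar u]_{C^{1/2}(\Omega\cap B_{\rho/2}(x))}\le C$. The scaled interior and boundary Schauder estimates for $\bar y-c$ yield $|D^2\bar y(x)|\le C$. □

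From now on, $\tau=h^2|\log h|$ and $\rho=h^{1/2}$. By (5.3), Lemma 5.6 and the bound $|\bar y|\le Ch^2$ on $\Omega\setminus\Omega_h$,

$$
\|\bar y-R_h\bar y\|_\infty\le C\tau. \tag{5.8}
$$

Note also that $\delta(x)\ge ch$ at every interior node $x$.

**Lemma 5.7.** *Let $x$ be an interior node with $\delta(x)<\rho$. Let $v_h\in Y_h$ satisfy $(\nabla v_h,\nabla z_h)=0$ for all $z_h\in Y_h$ supported in $B_\rho(x)$. Then*

$$
|v_h(x)|\le Ch^{-1/12}\,\frac{\delta(x)}\rho\,\|v_h\|_{L^\infty(B_\rho(x))}.
$$

*Proof.* Define $g_h\in Y_h$ by $(\nabla g_h,\nabla z_h)=z_h(x)$ for all $z_h\in Y_h$. For a vector field $F$ with $|F|\le1$, let $\zeta\in H^1_0(\Omega)$ solve $\Delta\zeta=\operatorname{div}F$. By $W^{1,q}$ regularity with large $q$, the norm of $\zeta$ in $C^{23/24}(\bar\Omega)$ is bounded independently of $F$. By (5.3),

$$
|(F,\nabla g_h)|=|R_h\zeta(x)|\le C\delta(x)^{23/24}+C|\log h|\,h^{23/24}\le Ch^{-1/12}\delta(x).
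$$

Thus $\|\nabla g_h\|_1\le Ch^{-1/12}\delta(x)$.

Take $\chi\in C_c^\infty(B_{\rho/2}(x))$ with $\chi(x)=1$ and $|D^j\chi|\le C\rho^{-j}$ for $j\le2$. Let $(K_{ij})$ be the stiffness matrix over all nodes, and denote nodal values by subscripts. Then

$$
\begin{aligned}
v_h(x)&=(\nabla g_h,\nabla I_h(\chi v_h))-(\nabla I_h(\chi g_h),\nabla v_h)\\
&=\sum_{i,j}K_{ij}(\chi_j-\chi_i)(g_i-g_j)v_j+\sum_jg_jv_j\sum_iK_{ij}(\chi_j-\chi_i).
\end{aligned}
$$

We have $|K_{ij}|\le Ch^{n-2}$. Only interior nodes $j$ contribute. For these, the last inner sum vanishes when $\chi$ is affine, so it is $O(h^n\rho^{-2})$. Hence

$$
|v_h(x)|\le C\big(\rho^{-1}\|\nabla g_h\|_1+\rho^{-2}\|g_h\|_{L^1(B_{2\rho}(x))}\big)\|v_h\|_{L^\infty(B_\rho(x))}.
$$

By convexity, $g_h$ vanishes on a fixed fraction of $B_{2\rho}(x)$. Poincaré's inequality therefore bounds the second term in parentheses by a multiple of the first. □

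**Lemma 5.8.** *At every interior node $x$, we have $R_h\bar y(x)\ge-Ch^{4/3}\delta(x)$.*

*Proof.* If $\delta(x)\ge\rho$, this follows from (5.8). Let $\delta(x)<\rho$, and put

$$
N=\frac{\bar y(x)}{\rho\,\delta(x)}+\rho.
$$

By (5.6) and (5.7), $\bar y\le C\rho^2N$ and $|\bar u|\le CN$ in $\Omega\cap B_{3\rho}(x)$. The gradient estimate for Poisson's equation gives $|\nabla\bar y|\le C\rho N$ in $\Omega\cap B_{2\rho}(x)$.

Let $\eta\in C_c^\infty(B_{2\rho}(x))$ be a standard cutoff function equal to 1 on $B_\rho(x)$. Then $|\Delta(\eta\bar y)|\le CN$. By $W^{2,q}$ regularity with large $q$ and by (5.3), the function $e=\eta\bar y-R_h(\eta\bar y)$ satisfies

$$
\|e\|_{L^\infty(\Omega_h)}\le Ch^{23/12}N.
$$

The function $v_h=R_h((1-\eta)\bar y)$ fulfils the hypothesis of Lemma 5.7, and $R_h\bar y-\bar y=v_h-e$ in $B_\rho(x)$. By (5.8), $|v_h|\le Ch^{23/12}(1+N)$ in this ball. Lemma 5.7 and $\delta(x)\ge ch$ now give

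$$
|R_h\bar y(x)-\bar y(x)|\le Ch^{11/6}\Big(\frac{\delta(x)}\rho+N\Big)\le Ch^{1/3}\bar y(x)+Ch^{4/3}\delta(x).
$$

Since $\bar y(x)\ge0$, the claim follows for small $h$. □

*Proof of Theorem 5.5.* Put $\lambda=h^{2/3}|\log h|$. By (5.8) and Lemma 5.8,

$$
R_h\bar y\ge-C\tau\min\{1,\delta/\lambda\}\qquad\text{at the interior nodes.}
$$

The function $\omega=S1$ is smooth and comparable to $\delta$. Choose $\eta\in C_c^\infty(\{\bar y>b/3\})$ with $0\le\eta\le1$ and $\eta=1$ on $\{\bar y\ge2b/3\}$. Define

$$
\psi=1-e^{-\omega/\lambda}-2\eta,\qquad l_h=C_0\tau I_h\psi,\qquad v_h=R_h\bar y+l_h.
$$

Then $\psi\ge c\min\{1,\delta/\lambda\}$ where $\bar y\le b/3$, and $\psi\le-1$ where $\bar y\ge2b/3$. Fix $C_0$ so large that $v_h\ge0$ at the nodes of the first set and $v_h\le b$ at those of the second. The remaining nodal inequalities follow from $\|v_h-\bar y\|_\infty\le C\tau$. So $v_h\in\mathcal Y_h$.

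Since $\|\psi\|_{H^2}^2\le C\lambda^{-3}$, (5.1) gives $\|\Delta_hl_h\|_2^2\le C\tau^2\lambda^{-3}\le Ch^2$. Since $\bar u\in H^1_0(\Omega)$, we have $\|\bar u-R_h\bar u\|_2\le Ch$. Finally, $0\le\bar y_h\le b$ throughout $\Omega$, so (3.4) and (3.5) give

$$
\int_\Omega(\bar y_h-v_h)\,d\bar\mu\le\int_\Omega(\bar y-v_h)\,d\bar\mu\le C\tau.
$$

Lemma 5.2 yields $\|\bar u-\bar u_h\|_2^2\le C\tau$. □

## 6. Optimality of the order in dimension three

**Proposition 6.1.** *Let Assumption 5.1 hold with $n=3$. Let $3\le p<\infty$ and $\frac{p-2}{p-1}<t<1$. There are data satisfying the hypotheses of Theorem 5.4 for which*

$$
\inf_{v_h\in Y_h}\|\bar u-v_h\|_2\ge ch^t\qquad\text{for all small }h.
$$

*Proof.* Put $\alpha=2t-1$, so that $\frac{p-3}{p-1}<\alpha<1$. Take a self-similar Cantor set $E\subset\Omega$ of dimension $\alpha$. Its natural measure $\mu$ satisfies $cr^\alpha\le\mu(B_r(x))\le Cr^\alpha$ for $x\in E$ and $0<r\le1$.

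Let $\nu=1$, and let $-\bar u$ be the Green potential of $\mu$. Then $|\bar u|\le C\operatorname{dist}(\cdot,E)^{\alpha-1}$, and the $r$-neighbourhood of $E$ has volume at most $Cr^{3-\alpha}$. Since $(1-\alpha)p<3-\alpha$, we have $\bar u\in L^p(\Omega)$.

Set $\bar y=y_d=S\bar u$ and $b=\bar y+\beta$, where $\beta\in C^\infty(\mathbb R^3)$ is nonnegative with zero set $E$. Let $a<\min\bar y$ be constant. The hypotheses of Theorem 5.4 hold. The control $\bar u$ is optimal, because

$$
J'(\bar u)(u-\bar u)=-\int(y_u-b)\,d\mu\ge0\qquad\forall u\in U_{\rm ad}.
$$

Fix $x\in E$ and $v_h\in Y_h$. Minkowski's inequality gives

$$
\|\bar u\|_{L^2(B_{2h}(x))}\le C\int\frac{h^{3/2}}{h+|x-\xi|}\,d\mu(\xi)\le Ch^{\alpha+1/2}.
$$

Suppose that $\|\bar u-v_h\|_{L^2(B_{2h}(x))}\le h^{\alpha+1/2}$. Then the inverse inequality gives $|v_h|\le C_1h^{\alpha-1}$ in $B_h(x)$. On the other hand, $|\bar u|\ge c(\lambda h)^{\alpha-1}$ in $B_{\lambda h}(x)$ for $0<\lambda<1$. For a small fixed $\lambda$, it follows that $|\bar u-v_h|\ge h^{\alpha-1}$ in $B_{\lambda h}(x)$.

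Whether or not the supposition holds, we thus have $\|\bar u-v_h\|_{L^2(B_{2h}(x))}^2\ge ch^{2\alpha+1}$. There are at least $ch^{-\alpha}$ disjoint balls of this kind. Summing over them gives $\|\bar u-v_h\|_2^2\ge ch^{1+\alpha}=ch^{2t}$. □
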